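# Integer Programs with Few Rows and Bounded Variables: A Subadditive Approach with a Nearly Linear Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear programming, reduced costs tell us which variables lie at their bounds. In an integer program with bounded variables this prediction can be wrong by an amount that is exponential in the number of rows. For $m\ge2$ rows and integer coefficients of absolute value at most $\Delta$, the algorithm of Eisenbrand and Weismantel takes time $(m\Delta)^{O(m^2)}$ times a polynomial in the input length. We replace this factor by $(m\Delta)^{O(m\log^2 m)}$. Our algorithm is deterministic and applies to pure integer programs with arbitrary finite bounds, right hand sides and linear costs. It alternates reduced cost fixing with branching on periodic subadditive functions. As a consequence, set multicovering on $m$ elements, discrepancy minimization for $m$ sets, and the closest string problem for $m$ binary strings can be solved in time $2^{O(m\log^3 m)}$ times a polynomial.

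*Keywords:* integer programming, subadditive functions, reduced cost fixing, algorithms

## 1 Introduction

Many integer programs (IPs) have few rows and a very large number of columns. For a linear program (LP) of this shape, reduced costs settle most of the variables and only a small restricted problem remains. Klabjan (2003) asks for a counterpart in integer programming. He uses subadditive functions to fix variables and to separate the columns that need exact treatment from those that can be priced linearly. In this paper we use such a separation to obtain a faster algorithm for

$$\min\{cx : Ax=b,\ 0\le x\le u,\ x\in\mathbb Z^n\}. \tag{1}$$

All data are integral, $A$ has $m\ge2$ rows, and its entries have absolute value at most an integer $\Delta\ge1$.

Papadimitriou (1981) showed that IPs with a fixed number of rows can be solved in pseudopolynomial time. Without upper bounds, Eisenbrand and Weismantel (2020) and Jansen and Rohwedder (2023) need time $(m\Delta)^{O(m)}$ times a polynomial. With upper bounds, Eisenbrand and Weismantel obtain the factor $(m\Delta)^{O(m^2)}$. They show that an optimal solution lies within distance $(m\Delta)^{O(m)}$ of an LP solution, and dynamic programming raises this distance to the power $m$.

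Whether the quadratic exponent is necessary is a known open question, see Knop, Pilipczuk and Wrochna (2020). Rohwedder and Węgrzycki (2025) prove that a running time of $2^{O(m^{2-\varepsilon})}$ times a polynomial is possible for 0-1 programs with 0-1 matrices if and only if it is possible for several string, discrepancy and covering problems. They also give a faster algorithm when there are few distinct columns. To the best of our knowledge no such running time has been obtained in general. We prove the following.

**Theorem 1.** *There is a deterministic algorithm that solves (1), or shows that it is infeasible, in time $(m\Delta)^{O(m\log^2m)}$ times a polynomial of absolutely bounded degree in the input length.*

For set covering with sets of bounded size, Chen, Mao and Zhang (2026) reduce an instance to $2^{\varepsilon m}$ instances with $O(m)$ columns; see also Koana, Kumabe and Nederlof (2026). In that setting an optimal solution uses few columns. An optimal solution of (1) may use exponentially many columns and differ from the LP solution in exponentially many of them. To locate it we use subadditive functions.

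**Definition 1.** *Let $\|t\|$ be the distance from $t\in\mathbb R$ to the nearest integer. The periodic subadditive function given by a vector $\theta$ is $a\mapsto\|\theta a\|$.*

Functions of this kind go back to the group problem of Gomory (1969). Roughly speaking, we show that some new function $\|\theta a\|$ has a small total on the variables that reduced cost fixing leaves free. Columns on which the function is large can then be set aside, since few of them deviate from their predicted values. We also branch on a few linear forms, in the spirit of Lenstra (1983). Only $O(m\log m)$ such branching steps can occur in succession.

Several of our tools have well known origins. Exchange arguments for the one-row case appear in Galil and Margalit (1991) and Chen et al. (2024). Lemma 1 is the pigeonhole argument used by Eisenbrand and Shmonin (2006). Lemma 2 bounds total sensitivity in the sense of Langberg and Schulman (2010), and Lemma 3 is modeled on the design theorem of Kiefer and Wolfowitz (1960). Proving existence through a Fourier integral is classical, see e.g. Kuperberg, Lovett and Peled (2017). Our branching schedule is the logarithmic method of Bentley and Saxe (1980). Apart from textbook facts, the only result that we use without proof is the proximity theorem of Eisenbrand and Weismantel.

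Section 2 gives the properties of periodic subadditive functions that we need. Section 3 shows when a fractional improvement yields an integral one. Section 4 presents the algorithm and proves Theorem 1, and Section 5 gives applications.

### Notation

Column $j$ of $A$ is $a_j$, and $A^J$, $c^J$, $x^J$ are restrictions to the columns in $J$. We write $\langle t\rangle$ for the number in $(-1/2,1/2]$ that differs from $t$ by an integer, so $\|t\|=|\langle t\rangle|$. This operation and congruence modulo 1, written $\equiv$, apply to vectors coordinatewise. Vector norms always carry a subscript. For numbers or vectors $z_j$ we put $z(S)=\sum_{j\in S}z_j$. Logarithms are binary unless written $\ln$.

**Example.** Let $m\ge3$. Minimize $y_1+2y_2$ subject to

$$2x_0+y_1-y_2=1,\qquad x_i-2x_{i-1}=0\quad(1\le i<m),$$

with $0\le x_i\le2^i$ and $0\le y_1,y_2\le1$. The LP solution has $y=0$ and $x_i=2^{i-1}$. The optimal IP solution has $x=0$ and $y=(1,0)$. Thus a search around the LP solution needs an exponential radius. □

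## 2 The Periodic Subadditive Functions

In this section and the next, $U$ is a nonempty set of at most $n$ indices, and $v_j\in\mathbb Z^d$, $j\in U$, are vectors with $\|v_j\|_\infty\le M$, where $M\ge1$. We fix an integer $K\ge2^{20}$ such that

$$2^K>(8dnMK)^d, \tag{2}$$

and we put $W=K^{13}$. For $y\in[0,1]^U$ and $\theta\in\mathbb R^d$ let

$$\omega_y(\theta)=\sum_{j\in U}y_j\|\theta v_j\|.$$

This function of $\theta$ is even, periodic and subadditive. Integrals in $\theta$ are over $\mathbb R^d/\mathbb Z^d$. The cube $T=\{\theta:\|\theta\|_\infty\le1/(8dnM)\}$ satisfies

$$\operatorname{vol}T>2^{-K},\qquad \sum_{j\in U}|\theta v_j|\le\tfrac18\quad\text{for }\theta\in T. \tag{3}$$

**Lemma 1.** *Any $K$ of the vectors $v_j$, with repetitions allowed, satisfy a linear relation whose coefficients are in $\{0,\pm1\}$ and are not all zero.*

*Proof.* Their $2^K$ subset sums take at most $(2KM+1)^d<2^K$ values. Subtract two equal sums. □

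**Definition 2.** *A vector $h\in\mathbb R^U_+$ is a subadditive weight if $h_j\le h_{i_1}+\dots+h_{i_k}$ whenever $0\le k<K$ and $v_j=\pm v_{i_1}\pm\dots\pm v_{i_k}$. Indices may repeat.*

For every $\theta$, the numbers $\|\theta v_j\|$ form a subadditive weight. The next lemma says that few columns can account for a large share of such a weight.

**Lemma 2.** *Let $g\in(0,1]^U$. There are numbers $s_j>0$ such that*

1. *$h_j\le s_j\,gh$ for every $j\in U$ and every subadditive weight $h$,*
2. *$\sum_{j\in U}g_j\min\{1,s_j\}\le K^3-1$.*

*Proof.* Let $S\subseteq U$ be nonempty. Draw $K$ indices from $S$ independently, with probabilities $g_j/g(S)$. By Lemma 1, one of the drawn vectors is a $\{0,\pm1\}$ combination of the others. By symmetry this holds for the first vector with probability at least $1/K$. Hence there is $j\in S$ such that $v_j$ is such a combination of $K-1$ random vectors with probability at least $1/K$. Taking expectations, every subadditive weight satisfies

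$$\frac{h_j}{K}\le(K-1)\frac{gh}{g(S)}.$$

We set $s_j=K^2/g(S)$ and remove $j$ from $S$. Starting with $S=U$, this defines all $s_j$ and proves the first statement.

Read in reverse order, the numbers $g(S)$ are the right endpoints of consecutive intervals of lengths $g_j$ in $[0,n]$. The sum in the second statement is therefore at most

$$\int_0^n\min\{1,K^2/t\}\,dt\le K^2(1+\ln n)\le K^3-1,$$

where the last inequality follows from (2). □

We also need one point of a polytope that represents the entire polytope for all $\theta$ at once.

**Lemma 3.** *Every nonempty polytope $Y\subseteq[0,1]^U$ contains a point $y$ with the following property. If $\omega_y(\theta_0)\le9W$, then $\omega_{y'}(\theta_0)\le36KW$ for all $y'\in Y$.*

*Proof.* Let $y$ minimize $\Psi(y)=\int e^{-\omega_y(\theta)/(9W)}d\theta$ over $Y$. By (3), $\Psi(y)\ge e^{-1/8}2^{-K}\ge e^{-K}$. Let $\theta$ be random with density $e^{-\omega_y(\theta)/(9W)}/\Psi(y)$. The derivative of $\Psi$ in the direction $y'-y$ is nonnegative. Together with Jensen's inequality this gives

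$$\mathbb E\,\omega_{y'}(\theta)\le\mathbb E\,\omega_y(\theta)\le9W\ln\mathbb E\,e^{\omega_y(\theta)/(9W)}=9W\ln\frac1{\Psi(y)}\le9KW.$$

If $\omega_y(\theta_0)\le9W$, then by subadditivity the density of $\theta+\theta_0$ is at most $e$ times the density of $\theta$. Therefore

$$\omega_{y'}(\theta_0)\le\mathbb E\,\omega_{y'}(\theta+\theta_0)+\mathbb E\,\omega_{y'}(\theta)\le(e+1)9KW\le36KW.\qquad\square$$

## 3 Improving Exchanges

Think of $v_j$ and $f_j$ as the changes in the row activities and in the cost when the binary variable $j$ is flipped. The next theorem turns a fractional exchange $g$ into an integral one. The only possible obstacles are periodic functions with small $\omega_g$.

**Theorem 2.** *Let $g\in(0,1]^U$, $f\in\mathbb R^U$ and $F=\sum_jg_j|f_j|$, and assume that $fg<-F/2$. Suppose that every $\theta$ in $\Theta=\{\theta:\omega_g(\theta)\le W\}$ satisfies*

$$\|\theta v_j\|\le\frac1{16K}\quad\text{for all }j\in U,\qquad\Big|\sum_{j\in U}g_j\langle\theta v_j\rangle\Big|\le\frac18. \tag{4}$$

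*Then there is a set $Z\subseteq U$ with $v(Z)=0$ and $f(Z)<0$.*

*Proof.* We first reserve disjoint blocks of columns. We then round $g/2$ on the other columns and show that some of the blocks cancel the error exactly.

Note that $F>0$. With $s_j$ from Lemma 2, put

$$\sigma_j=\min\{1,s_j\}+|f_j|/F,\qquad\beta=\frac1{20K^3},\qquad R=400K^8.$$

Then $\sum_jg_j\sigma_j\le K^3$.

*Step 1: the blocks.* We construct disjoint blocks $C\subseteq U$ in $R$ rounds. Every round has fewer than $K$ blocks, and every block satisfies

$$\sigma(C)\le\frac{2K^3}W,\qquad\sum_{j\in C}\|\theta v_j\|<\frac12\quad\text{for all }\theta\in\Theta. \tag{5}$$

Let $B$ be the union of the blocks constructed so far. These properties give $\sigma(B)\le2RK^4/W<1/10$. In particular $s_j\le\sigma_j$ on $B$, so

$$h(B)\le\frac{gh}{10}\quad\text{for every subadditive weight }h,\qquad\sum_{j\in B}|f_j|\le\frac F{10}. \tag{6}$$

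A round continues as long as there is $\theta\notin\Theta$ for which the sum of $\|\theta v(C)\|$ over the blocks of this round is less than $\beta$. Given such a $\theta$, we find a new block $C$ with $\|\theta v(C)\|\ge\beta$ as follows.

Let $h_j=\|\theta v_j\|$, so that $gh>W$. Call $j$ eligible if $j\notin B$ and $h_j\ge\sigma_jW/(4K^3)$. The other indices contribute at most $gh/10+W/4$ to $gh$. Since $g_j\le1$, the sum of $h_j$ over the eligible indices exceeds 1.

If an eligible $j$ has $h_j\ge\beta$, we take $C=\{j\}$. Then (5) follows from $h_j\le1/2$ and (4). Otherwise we collect eligible indices on which $\langle\theta v_j\rangle$ has a common sign, until $\beta\le h(C)<2\beta$. Then $\|\theta v(C)\|=h(C)$ and $\sigma(C)\le8K^3\beta/W=0.4/W$. Now (5) follows from Lemma 2.

By subadditivity, the new vector $v(C)$ is not a $\{0,\pm1\}$ combination of the earlier block sums of the round. Hence all subset sums of the block sums of a round are distinct. They lie in $[-nM,nM]^d$, so by (2) the round has fewer than $K$ blocks.

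After the last round, the Cauchy–Schwarz inequality applied to each round gives

$$\sum_C\|\theta v(C)\|^2\ge\frac{R\beta^2}K=K\quad\text{for all }\theta\notin\Theta. \tag{7}$$

*Step 2: rounding.* Let $V\subseteq\mathbb R^U$ be spanned by the vectors $(\langle\theta v_j\rangle)_{j\in U}$ with $\theta\in\Theta$. Consider a $\{0,\pm1\}$ relation among at most $K$ of the $v_j$. The same combination of the numbers $\langle\theta v_j\rangle$ is an integer, and by (4) it is zero. Thus every $\psi\in V$ satisfies all these relations. It follows that $(|\psi_j|)_{j\in U}$ is a subadditive weight, and by Lemma 1 that $\dim V<K$.

By (6), every $\psi\in V$ satisfies

$$\Big|\sum_{j\in B}\psi_j\frac{1-g_j}2\Big|\le\frac1{20}\sum_{j\in U}g_j|\psi_j|\le\frac1{18}\sum_{j\notin B}g_j|\psi_j|.$$

By the Hahn–Banach theorem there are numbers $\eta_j$, $j\notin B$, with $|\eta_j|\le g_j/18$ and $\sum_{j\notin B}\psi_j\eta_j=\sum_{j\in B}\psi_j(1-g_j)/2$ for all $\psi\in V$. Therefore $\lambda_j=g_j/2-\eta_j$ is a solution of

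$$\sum_{j\notin B}\psi_j\lambda_j+\frac{\psi(B)}2=\frac{\psi g}2\quad\text{for all }\psi\in V,\qquad\lambda\in[0,1]^{U\setminus B}.$$

Take a vertex of this polytope that minimizes $\sum_{j\notin B}f_j\lambda_j$. It has fewer than $K$ fractional coordinates. Round each of them in a direction that does not increase the cost, and let $Z_0$ be the resulting set. By (6),

$$f(Z_0)\le\frac{fg}2+\frac F{20}+\frac F{18}, \tag{8}$$

and by (4),

$$\Big|\sum_{j\in Z_0}\langle\theta v_j\rangle+\frac12\sum_{j\in B}\langle\theta v_j\rangle\Big|\le\frac1{16}+\frac1{16}=\frac18\quad\text{for all }\theta\in\Theta. \tag{9}$$

*Step 3: cancelling the error.* Obtain $Z$ from $Z_0$ by adding each block independently with probability $1/2$. Let $\Pi(\theta)=\prod_C\cos(\pi\langle\theta v(C)\rangle)$, which is nonnegative. Since $(1+e^{2\pi it})/2=\cos(\pi\langle t\rangle)e^{\pi i\langle t\rangle}$, Fourier inversion gives

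$$\Pr[v(Z)=0]=\int\Pi(\theta)\cos\Big(2\pi\Big(\theta v(Z_0)+\frac12\sum_C\langle\theta v(C)\rangle\Big)\Big)d\theta.$$

For $\theta\in\Theta$, (5) implies that $\langle\theta v(C)\rangle=\sum_{j\in C}\langle\theta v_j\rangle$. By (9) the last cosine is then at least $\cos(\pi/4)>0.7$.

For $\theta\notin\Theta$, we use (7) and the inequality $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$ to get $\Pi(\theta)\le e^{-4K}$. For $\theta\in T$, (3) gives $\Pi(\theta)\ge1-(\pi/8)^2/2>0.9$. Hence

$$\Pr[v(Z)=0]\ge0.7\int\Pi(\theta)\,d\theta-1.7e^{-4K}\ge0.63\cdot2^{-K}-1.7e^{-4K}>0.$$

Finally, by (6) and (8), every outcome satisfies $f(Z)<F(-\frac14+\frac1{20}+\frac1{18}+\frac1{10})<0$. □

**Example (continued).** Let $\theta=(0,1/2,1/4,\dots,2^{1-m})$. Then $\|\theta a_j\|=2^{1-m}$ for the column of $x_{m-1}$, and it is zero for every other column. The variable $x_{m-1}$ has an exponential range, but $2^{1-m}x_{m-1}$ lies in $[0,1]$. A coarse estimate of this number already tells the integer solutions apart. The algorithm branches on estimates of this kind. □

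## 4 Solution Methodology

### 4.1 Algorithmic Framework

The algorithm has three stages. Stage 1 replaces (1) by a 0-1 problem. Stage 2 constructs a list of polytopes of $\ell_1$-diameter $(m\Delta)^{O(\log m)}$, one of which contains the optimal solution. Stage 3 searches around each polytope by dynamic programming.

We use the following parameters, which we have not tried to optimize:

$$M=m\Delta,\qquad K=2^{20}M^4,\qquad Q=K^{21},$$
$$L=2\lceil\log m\rceil+8,\qquad G=Q^{L+2},\qquad r=21m(L+2).$$

Since $L+2\le6m$ and $\log K\le12M$, they satisfy

$$G^m=K^r,\qquad r\le126m^2<2^L,\qquad M+r\log K<K. \tag{10}$$

If $d\le m+r$ and $n\le M^{6m}$, then $d\le127M^2$ and $\log(8dnMK)\le17M^2$. Hence (2) holds for all such $d$ and $n$.

### 4.2 Stage 1: Obtaining a 0-1 Problem

**Proposition 1 (Eisenbrand and Weismantel (2020)).** *If (1) is feasible and $x'$ is an optimal vertex of its LP relaxation, then some optimal solution $x$ of (1) satisfies $\|x-x'\|_1\le m(2m\Delta+1)^m$.*

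We set every variable with a zero column to its cheaper bound and remove it. We then compute $x'$, and stop if the LP is infeasible. Since $x'$ has at most $m$ fractional coordinates, some optimal solution is reached from $\lfloor x'\rfloor$ by at most $H=m(2m\Delta+1)^m+m$ unit changes.

Variable $j$ offers $u_j-\lfloor x'_j\rfloor$ unit changes with column $a_j$ and cost $c_j$. It also offers $\lfloor x'_j\rfloor$ unit changes with column $-a_j$ and cost $-c_j$. Every selection of these changes respects the bounds. Among the changes with the same column it suffices to generate the $H$ cheapest. This leaves at most $H(2\Delta+1)^m\le M^{6m}$ binary variables.

From now on we write the resulting problem as

$$\min\{cx:Ax=b,\ x\in\{0,1\}^n\},\qquad n\le M^{6m}. \tag{11}$$

It has no zero columns, and we may assume that $n\ge1$. We replace $c_j$ by $2^nc_j+2^{j-1}$. Distinct sets of columns now have distinct costs, and the new optimal solution is optimal for the old costs. If (11) is feasible, we denote this solution by $x^*$.

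### 4.3 Stage 2: Locating the Optimal Solution

Stage 2 builds a search tree. A *grid point* is a vector in $\{0,1/G,\dots,(G-1)/G\}^m$, and grid points are added modulo 1. A node of the tree stores

- a polytope $P$ and a set $J$ of *active* columns,
- a set $\Gamma$ of grid points,
- triples $(\gamma^i,\varphi^i,\bar x^i)$, $i=1,\dots,t$, one for each branching step made so far.

Here $\gamma^i\in\Gamma$, while $\varphi^i$ is a real vector and $\bar x^i$ is a binary vector. Both vectors are always restricted to the current set $J$. At the root, $P=\{x\in[0,1]^n:Ax=b\}$, all columns are active, $\Gamma=\emptyset$ and $t=0$.

**Definition 3.** *A vector $\psi\in\mathbb R^J$ is $C$-short if*

$$\psi=\tau A^J+\sum_{i=1}^t\mu_i\varphi^i\qquad\text{with }\|\tau\|_\infty\le C/G\text{ and all }|\mu_i|\le C.$$

*A candidate for a grid point $\gamma$ is a vector $\langle\gamma A^J\rangle+\xi$, where $\xi$ is 1-short. A grid point is spanned if it is congruent to a $\{0,\pm1\}$ combination of the elements of $\Gamma$.*

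Each $\varphi^i$ will be a candidate for $\gamma^i$ at the time it is chosen. The *extended matrix* $\hat A$ consists of $A^J$ and the rows

$$w^i=\gamma^iA^J-\langle\gamma^iA^J\rangle,\qquad i=1,\dots,t.$$

Its entries are integers of absolute value at most $M$. By induction on $i$, the vector $\varphi^i+w^i$ lies in the span of $w^1,\dots,w^{i-1}$ and the rows of $A^J$. In particular, all short vectors lie in the row space of $\hat A$.

Function 1 selects the next candidate. For a binary $\bar x_j$, the expression $|x_j-\bar x_j|$ is affine on $[0,1]$, so all constraints below are linear.

> 1. Choose a vertex $p^0$ of $P$.
> 2. Solve the LP $\min\{c^Jq:\hat Aq=\hat A(p^0)^J,\ q\in[0,1]^J\}$. Let $q^*$ be an optimal solution, let $\alpha$ be an optimal dual vector of the equations, and let $\bar c=c^J-\alpha\hat A$.
> 3. For $j\in J$ set $\bar x_j=1$ if $\bar c_j<0$ and $\bar x_j=0$ otherwise. Define $\delta(x)=\sum_{j\in J}|\bar c_j||x_j-\bar x_j|$ and $P_\rho=\{x\in P:\delta(x)\le\rho\}$.
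> 4. Let $\mathcal R$ contain 0. If $\bar c\ne0$, let it also contain all numbers $2^i\rho_0\le2\|\bar c\|_1$, $i\ge0$, where $\rho_0$ is the least nonzero $|\bar c_j|$.
> 5. For each $\rho\in\mathcal R$ with $P_\rho\ne\emptyset$, in decreasing order, and each grid point $\gamma$ that is not spanned, compute
> $$\min_{\varphi\text{ a candidate for }\gamma}\ \ \max_{x\in P_\rho}\ \sum_{j\in J}|\varphi_j||x_j-\bar x_j|. \tag{12}$$
> 6. At the first value that is at most $K^{15}-1$, take a minimizer $\varphi$. Round its coefficients $\tau,\mu$ toward zero to multiples of $1/(nK)$ and return $(\gamma,\varphi,\bar x)$. If there is no such value, report failure.

**Function 1:** Select( )

Problem (12) becomes an LP if we introduce variables bounding $|\varphi_j|$ and dualize the inner maximum. We always have $|\varphi^i_j|\le1$ on $J$, so the rounding changes each $\varphi_j$ by at most $(M+t)/(nK)$. This is at most $1/n$ by (10) and Lemma 4 below. Thus every $x$ in the selected $P_\rho$ satisfies

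$$\sum_{j\in J}|\varphi_j||x_j-\bar x_j|\le K^{15}. \tag{13}$$

Algorithm 1 processes a node. An inequality added to $P$ keeps the index set that it had when it was added.

> 1. If $P=\emptyset$, discard the node. Otherwise, if $J=\emptyset$, output $P$ and close the node.
> 2. Let $(\gamma,\varphi,\bar x)=$ Select( ), and discard the node on failure. Add $\gamma$ to $\Gamma$ and add (13) to $P$.
> 3. *Fixing step.* Suppose that $k\gamma\equiv\sum_{i\le t}k_i\gamma^i$ for some integers $0<k<K$ and $|k_i|<K$. Remove from $J$ every $j$ with $|\varphi_j|>Q^{-1}$. The result is the only child.
> 4. *Branching step.* Otherwise increase $t$ by 1 and set $(\gamma^t,\varphi^t,\bar x^t)=(\gamma,\varphi,\bar x)$. Let $2^\ell$ be the largest power of 2 that divides $t$, and let $I=\{t-2^\ell+1,\dots,t\}$. Remove from $J$ every $j$ with $|\varphi^i_j|>Q^{-\ell-2}$ for some $i\in I$. For each integer vector $(z_i)_{i\in I}$ with $|z_i|\le K^{15}Q$, create a child by adding to $P$ the inequalities
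> $$\Big|\sum_{j\in J}\varphi^i_j(x_j-\bar x^i_j)-\frac{z_i}Q\Big|\le\frac1Q,\qquad i\in I. \tag{14}$$

**Algorithm 1:** Processing a node in stage 2

We call $\ell$ the *level* of the branching step. Removing columns from $J$ degrades the estimates (14), and the levels ensure that each estimate is renewed before its error becomes large.

**Lemma 4.** *At every node $t\le r$ and $|\Gamma|<K$. The tree has $M^{O(m\log^2m)}$ nodes.*

*Proof.* The combinations $\sum_ik_i\gamma^i$ with $0\le k_i<K$ are distinct modulo 1. Indeed, if two were congruent, the last index at which they differ would have led to a fixing step. Hence $K^t\le G^m=K^r$.

Each element of $\Gamma$ was not spanned when it was added, so the subset sums of $\Gamma$ are distinct modulo 1. Thus $|\Gamma|\le r\log K<K$, which also bounds the depth of the tree.

By (10) all levels are less than $L$. On a path there are at most $r/2^\ell$ steps of level $\ell$, and each chooses $2^\ell$ integers $z_i$. The number of leaves is therefore at most $(2K^{15}Q+1)^{rL}=M^{O(m\log^2m)}$. □

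**Lemma 5.** *At every node the following statements hold for all $x,x'\in P$.*

1. *$\sum_{j\notin J}|x_j-x'_j|\le2K^{16}Q^{L+1}$.*
2. *Every $K^3$-short vector $\psi$ satisfies $\|\psi\|_\infty\le1/(16K)$ and $|\psi(x-x')^J|\le1/8$.*

*Proof.* The polytope $P$ has fewer than $K$ inequalities (13). Each gives $\sum_j|\varphi_j||x_j-x'_j|\le2K^{15}$ over its index set. Every inactive column has $|\varphi_j|>Q^{-L-1}$ in one of them. This proves the first statement.

Fix $i\le t$, and let $s$ be the last branching step whose set $I$ contained $i$. Let $\ell$ be its level and $J'$ the active set just after it. Then $|\varphi^i_j|\le Q^{-\ell-2}$ on $J'$, and (14) gives

$$\Big|\sum_{j\in J'}\varphi^i_j(x_j-x'_j)\Big|\le\frac2Q.$$

Branching step $s+2^\ell$ would have level greater than $\ell$, and its set $I$ would contain $i$. Hence $t<s+2^\ell$, and all branching steps after $s$ have level less than $\ell$.

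It follows that every $j\in J'\setminus J$ has $|\varphi_j|>Q^{-\ell-1}\ge Q|\varphi^i_j|$ in some inequality (13). This holds for columns removed by fixing steps as well. Therefore

$$|\varphi^i(x-x')^J|\le\frac2Q+\frac{2K^{16}}Q\le\frac{4K^{16}}Q. \tag{15}$$

Now let $\psi=\tau A^J+\sum_i\mu_i\varphi^i$ be $K^3$-short. Its entries have absolute value at most $K^3M/G+rK^3/Q^2\le1/(16K)$. Since $Ax=Ax'$, the first statement gives

$$|\tau A^J(x-x')^J|=\Big|\sum_{j\notin J}\tau a_j(x_j-x'_j)\Big|\le\frac{K^3M}G\cdot2K^{16}Q^{L+1}\le\frac2K.$$

By (15) the remaining terms contribute at most $rK^3\cdot4K^{16}/Q\le4/K$. The total is less than $1/8$. □

The next lemma connects candidates to the periodic functions of the extended matrix.

**Lemma 6.** *At every node with $P\ne\emptyset$ we have the following.*

1. *Every vector in the row space of $\hat A$ is congruent to a candidate for some grid point.*
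2. *Every candidate for a spanned grid point is congruent to a $K^3$-short vector.*

*Proof.* 1. Write the vector as a combination of $w^1,\dots,w^t$ and the rows of $A^J$. Since $w^t$ is integral, we may reduce its coefficient to $[0,1)$. We then replace $w^t$ by $-\varphi^t$ plus a combination of the earlier rows. We repeat this for $w^{t-1},\dots,w^1$ and obtain $\theta A^J+\sum_i\mu_i\varphi^i$ with all $|\mu_i|\le1$. Finally, $\theta\equiv\gamma+\tau$ for a grid point $\gamma$ and a vector $\tau$ with $\|\tau\|_\infty\le1/G$.

2. We claim that $\gamma A^J$ is congruent to a $(K^2+1)$-short vector for every $\gamma\in\Gamma$. This property persists when $J$ shrinks or $t$ grows, so we check it just after the step that adds $\gamma$. Write the selected candidate as $\varphi=\langle\gamma A^J\rangle+\xi$, so that $\gamma A^J\equiv\varphi-\xi$.

After a branching step, $\varphi-\xi=\varphi^t-\xi$ is 1-short. In a fixing step, we have

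$$k\varphi\equiv\sum_ik_i\gamma^iA^J+k\xi.$$

By the previous case, the right hand side is congruent to a $K^2$-short vector $\psi$. On the new set $J$ we have $|k\varphi_j|\le K/Q$ and $|\psi_j|\le1/(16K)$. The congruence is therefore an equality. Thus $\varphi=\psi/k$ is $K^2$-short, and the claim follows.

A spanned grid point is a signed sum of at most $K-1$ elements of $\Gamma$. The statement follows since $(K-1)(K^2+1)+1\le K^3$. □

We can now show that Select( ) does not lose the optimal solution.

**Proposition 2 (Reduced cost fixing).** *If $x^*\in P$ and $J\ne\emptyset$, then Select( ) succeeds and $x^*$ satisfies (13).*

*Proof.* By complementary slackness, $q^*_j=\bar x_j$ whenever $\bar c_j\ne0$. Hence $\delta(x)=\bar c(x^J-q^*)$ on $P$.

Fewer than $K$ active columns have $\bar c_j=0$. Otherwise Lemma 1, applied to the columns $\hat a_j$ of $\hat A$, would give two distinct sets of such columns with the same column sum. They would have the same cost, which stage 1 has ruled out.

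Since $x^*$ is binary, there is $\rho\in\mathcal R$ with $\delta(x^*)\le\rho\le2\delta(x^*)$. We show that, for this $\rho$, the value of (12) is at most $K^{15}-1$ for some grid point that is not spanned. This suffices, because Select( ) then stops at some $\rho'\ge\rho$, and $x^*\in P_{\rho'}$.

Let first $\rho=0$. Points of $P_0$ agree with $\bar x$ on all but fewer than $K$ active columns, so (12) is at most $K$ for every $\gamma$. Take $j\in J$. Since $a_j\ne0$ and $G\ge4\Delta$, some grid point on a coordinate axis has $\|\gamma a_j\|\ge1/4$. By Lemmas 5 and 6 it is not spanned.

Now let $\rho>0$, and suppose that (12) exceeds $K^{15}-1$ for every grid point that is not spanned. We derive a contradiction by improving $x^*$.

Apply Lemma 3 to the columns of $\hat A$ and the polytope

$$Y=\{(|x_j-\bar x_j|)_{j\in J}:x\in P_\rho\}.$$

Let $y$ be the resulting point and $p\in P_\rho$ a point that gives $y$. Define

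$$q=\tfrac78q^*+\tfrac18p^J,\qquad g_j=|q_j-x^*_j|,\qquad U=\{j\in J:g_j>0\},$$
$$v_j=(1-2x^*_j)\hat a_j,\qquad f_j=(1-2x^*_j)\bar c_j.$$

We verify the assumptions of Theorem 2. Since $\delta(p)\le2\delta(x^*)$,

$$fg=\frac{\delta(p)}8-\delta(x^*)\le-\frac34\delta(x^*),\qquad F\le\frac{\delta(p)}8+\delta(x^*)\le\frac54\delta(x^*).$$

Thus $U\ne\emptyset$ and $fg<-F/2$.

Let $\theta$ satisfy $\omega_g(\theta)\le W$. If $\bar c_j\ne0$, then $|q_j-\bar x_j|=y_j/8$, so $g_j\ge y_j/8$ for either value of $x^*_j$. Hence $\omega_y(\theta)\le8W+K\le9W$. Lemma 3 gives $\omega_{y'}(\theta)\le36K^{14}$ for all $y'\in Y$.

By Lemma 6, $\theta\hat A$ is congruent to a candidate $\varphi$ for some grid point $\gamma$. Lemma 5 gives $|\varphi_j|\le3/4$, and so $|\varphi_j|\le3\|\varphi_j\|=3\|\theta\hat a_j\|$. The value of (12) for $\gamma$ is therefore at most $108K^{14}<K^{15}-1$. By our supposition, $\gamma$ is spanned.

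Lemma 6 now shows that $\theta\hat A$ is congruent to a $K^3$-short vector $\psi$. The first condition in (4) follows from Lemma 5. Since $\psi$ is in the row space of $\hat A$, we have $\psi q^*=\psi(p^0)^J$. Therefore

$$\sum_{j\in U}g_j\langle\theta v_j\rangle=\psi\big(q-(x^*)^J\big)=\tfrac78\psi(p^0-x^*)^J+\tfrac18\psi(p-x^*)^J.$$

The points $p^0$, $p$ and $x^*$ are in $P$, so Lemma 5 also gives the second condition in (4).

Theorem 2 yields a set $Z$ with $v(Z)=0$ and $f(Z)<0$. Flipping $x^*$ on $Z$ preserves $Ax=b$ and changes the cost by $f(Z)+\alpha v(Z)<0$. This contradicts the optimality of $x^*$. □

**Theorem 3.** *Stage 2 outputs $M^{O(m\log^2m)}$ polytopes, each of $\ell_1$-diameter at most $G/2=M^{O(\log m)}$. If (11) is feasible, one of them contains $x^*$.*

*Proof.* The number of polytopes is bounded by Lemma 4, and their diameter by Lemma 5 with $J=\emptyset$.

Suppose that $x^*\in P$ at a node with $J\ne\emptyset$. By Proposition 2, $x^*$ satisfies the new inequality (13). In a branching step, the inequalities (13) show that each sum in (14) has absolute value at most $K^{15}$ at $x^*$. Hence $x^*$ satisfies (14) for some choice of the $z_i$. In both kinds of step, some child contains $x^*$. Since the depth is finite, we reach a node with $J=\emptyset$ and $x^*\in P$. □

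### 4.4 Stage 3: Computing the Optimal Solution

For each output polytope we take a vertex $p$ and round it to a nearest binary vector $\tilde x$. If the polytope contains $x^*$, then

$$\|x^*-\tilde x\|_1\le2\|x^*-p\|_1\le G.$$

We decide for $j=1,\dots,n$ in turn whether to flip $\tilde x_j$. The state is the total change in the row activities, and we allow only states in $[-G\Delta,G\Delta]^m$. We compute a cheapest path from state $0$ to state $b-A\tilde x$ in this acyclic network.

Every such path gives a feasible solution of (11). For a polytope that contains $x^*$, one of the paths gives $x^*$. We return the best solution found, and report infeasibility if there is none.

*Proof of Theorem 1.* Correctness follows from Proposition 1, Theorem 3 and the description of stage 3. Stage 1 takes time $M^{O(m)}$ times a polynomial in the input length.

In stage 2, the rounding in Select( ) ensures that the denominators of all selected candidates divide $G(nK)^{r+1}$. Hence $|\mathcal R|$ and the encoding length of every LP are bounded by $M^{O(m)}$ times a polynomial in the input length. A node requires $O(|\mathcal R|G^m)$ LPs and at most $(2K)^{r+1}$ congruence tests. Both $G^m$ and $(2K)^{r+1}$ are $M^{O(m\log m)}$.

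Each network in stage 3 has at most $(n+1)(2G\Delta+1)^m=M^{O(m\log m)}$ nodes. Multiplying these bounds by the size of the tree from Lemma 4 proves the theorem. □

## 5 Applications

Inequalities are brought into the form (1) by bounded slack variables, without changing $m$ or $\Delta$. In this section we omit factors that are polynomial in the input length.

### 5.1 Knapsack Problems and Auctions

Theorem 1 solves the $m$-dimensional bounded knapsack problem with integer weights at most $\Delta$ in time $(m\Delta)^{O(m\log^2m)}$. The capacities, profits and multiplicities are arbitrary.

This covers auctions with $m$ types of goods in arbitrary supply, provided that each bid requests at most $\Delta$ units of each type and bids interact only through the supply. Klabjan (2003) mentions the question of how much higher a losing bid should have been. We answer it within the same time by solving the problem again with that bid fixed to 1. If this problem is feasible, the loss in revenue is the smallest increase that puts the bid into an optimal allocation.

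### 5.2 Covering, Discrepancy and Closest String

The following problems are among those related to integer programming by Rohwedder and Węgrzycki (2025). Their known bounds have an exponent that is at least quadratic in $m$, see also Knop, Koutecký and Mnich (2020).

**Corollary 1.** *Each of the following problems can be solved in time $2^{O(m\log^3m)}$.*

1. *Weighted set multicovering and multipacking on $m$ elements, with arbitrary demands or capacities, where each set can be used at most once.*
2. *Finding a two-coloring of minimum discrepancy for $m$ sets.*
3. *Finding a binary string that minimizes the largest Hamming distance to $m$ given binary strings.*

*Proof.* The first problem has a 0-1 matrix with $m$ rows. The second minimizes $z$ subject to $-z\le\sum_{j\in S}(2x_j-1)\le z$ for each given set $S$, with binary $x$. It has $2m$ rows and $\Delta=2$.

In the third problem, the distance from $x$ to each given string is an affine function of $x$ with coefficients $\pm1$. Bounding these distances by $z$ takes $m$ rows with $\Delta=1$. In the last two problems $z$ is an integer between 0 and the number of binary variables. Theorem 1 applies in each case. □

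## 6 Conclusions

We showed that upper bounds on the variables do not force a quadratic exponent in the number of rows. Reduced cost fixing with periodic subadditive functions produces $(m\Delta)^{O(m\log^2m)}$ points, one of which is within distance $(m\Delta)^{O(\log m)}$ of an optimal solution.

We do not obtain the bound $(m\Delta)^{O(m)}$ that holds without upper bounds. Both logarithmic factors come from the $L$ levels of the branching schedule, one through the size of the grid and one through the renewal of the estimates (14).

The result is theoretical, since the constants are large and the memory is exponential in $m$. It does not cover continuous variables. It also counts all rows, including the convexity rows of a Dantzig–Wolfe master problem. A bound of the same kind in the number of linking rows alone would be a natural next step for column generation.
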